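\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EX}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\VD}{V^{(\mathrm{DGMM})}}
\newcommand{\VG}{V^{(\mathrm{GMM})}}
\newcommand{\htheta}{\widehat\theta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\sketch}[1]{\par\noindent\textit{Proof sketch.} #1
Appendix~\ref{app:proofs} has the full proof.\par\medskip}

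\title{A Least-Squares Proof of the Statistical Guarantees for\\
Diagonally-Weighted Generalized Method of Moments Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimally weighted generalized method of moments (GMM) inverts a large
covariance matrix. Zhang, Mickelin, Xu, and Singer [arXiv:2507.20459] use one
scalar weight per moment order instead. Their main theorem is that the resulting
estimator, DGMM, is consistent and asymptotically normal, and that a block
condition with parameter $\eta<1$ puts its covariance within a factor
$(1-\eta^2)^{-1}$ of the optimum. The known proof combines two general limit
theorems, Hansen's optimality theorem, and a matrix Kantorovich argument. We
replace all four by the triangle inequality and the Pythagorean theorem, together
with the ordinary law of large numbers and central limit theorem. The main point
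is that the information lost by a weighting is the minimum of a linear
least-squares problem. One efficiency bound says that this minimum is
nonnegative, and the other follows by evaluating at one point. The proof keeps the
original constant and needs less smoothness. It also shows that the criterion
defining the DGMM weights bounds the total loss of efficiency.
\end{abstract}

\section{Introduction}

Moment matching has been used to fit parametric models since Pearson's work on
Gaussian mixtures \cite{pearson}. With more moments than parameters, its accuracy
depends on how the moments are weighted. Hansen \cite{hansen} showed that the
inverse of their covariance matrix is the best weighting in the generalized method
of moments (GMM); see \cite{nm} for the large-sample theory. To avoid that inverse,
Zhang, Mickelin, Xu, and Singer \cite{zmxs} introduced diagonally-weighted GMM
(DGMM), and proved a limit theorem and a near-efficiency bound for it. More
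recently, \cite{bbe} studied order-wise weights in Gaussian latent-variable models
as the signal-to-noise ratio tends to zero.

The cost of a suboptimal weighting is traditionally bounded through Kantorovich's
inequality \cite{kantorovich}. For bounds on this cost, see \cite{golub} for
regression and \cite{hylton,ln} for moment estimators. The two efficiency bounds of
\cite{zmxs} are instances of the matrix Cauchy and Kantorovich inequalities of
Marshall and Olkin \cite{mo}. The shortest earlier proof of the latter known to us
is the one used in \cite{zmxs}. It bounds $1/\lambda$ by a chord, transfers this
bound to matrices, applies a congruence, and completes a matrix square. Another
proof, by reduction to two dimensions and a chain of norm inequalities, appears in
\cite{bourin}. In either case the opposite bound and the limit theorem need
separate arguments. Can one elementary principle give all of them?

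\subsection{Contributions}

We reprove the main statistical result of \cite{zmxs}, stated there in two parts as
Theorems~4.1 and~4.2. (The operation counts for their mixture algorithm are
separate results, which we do not treat.) Let $S$ be the covariance of the moment
conditions, $G$ their Jacobian, and $W$ the weighting. Our comparison of the two
asymptotic covariances is the identity
\begin{equation}\label{eq:intro}
c^\top\Big[\big(\VG\big)^{-1}-\big(\VD\big)^{-1}\Big]c
=\min_{z}\,\norm{Gc-SWGz}_{S^{-1}}^2 .
\end{equation}
\begin{itemize}
\item \textbf{Efficiency.} The right side of \eqref{eq:intro} lies between zero and
its value at $z=c$. These are the two bounds of Theorem~\ref{thm:eff}.
\item \textbf{Limit theory.} We prove Theorem~\ref{thm:limit} by comparing the
estimator with two trial points, following the pattern of Pakes and Pollard
\cite{pp}. For polynomial sample moments this takes a few lines. It also proves the
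convergence of the estimated weights, which \cite{zmxs} lists among the conditions.
\item \textbf{Scope.} The identity gives a bound without the block condition
(Corollary~\ref{cor:trace}). We also allow repeated tensor entries to be removed,
which is necessary for the block condition to hold when $d,L\ge2$
(Proposition~\ref{prop:coords}).
\end{itemize}

\begin{model}[Parametric moment model]\label{model}
The observations $y_1,\dots,y_N\in\R^d$ are independent copies of $y$, whose law
belongs to a family indexed by $\theta\in\Theta\subset\R^p$. The $k$-th moment
tensor under $\theta$ is $\mathcal M^{(k)}(\theta)$, and the true parameter is
$\theta^\star$. For a fixed $L$, put
\[
g(\theta;y)=\big[\mathcal M^{(1)}(\theta)-y;\ \dots;\
\mathcal M^{(L)}(\theta)-y^{\otimes L}\big]\in\R^q .
\]
Block $k$ has $q_k$ entries. We allow either \emph{full coordinates}, with
$q_k=d^k$ as in \cite{zmxs}, or \emph{symmetric coordinates}, taken in an
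orthonormal basis of the symmetric tensors, with $q_k=\binom{d+k-1}{k}$.
\end{model}

\subsection{Main results}

Table~\ref{tab} shows what each conclusion requires in the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.23\linewidth}|p{0.36\linewidth}|p{0.30\linewidth}|}
\hline
& \textbf{Earlier proof} & \textbf{This paper}\\\hline
\textbf{Consistency} & General consistency theorem \cite[Theorem~2.6]{nm}
& Triangle inequality, which also gives the rate\\\hline
\textbf{Normality and covariance} & First-order condition and mean value expansion
\cite[Theorem~3.4]{nm} & Pythagoras\\\hline
\textbf{Lower bound on} $\VD$ & Optimality theorem \cite{hansen}, or matrix Cauchy
inequality \cite{mo} & The square in \eqref{eq:intro} is nonnegative\\\hline
\textbf{Upper bound on} $\VD$ & Chord inequality, congruence, and a matrix square
\cite{zmxs} & Take $z=c$ in \eqref{eq:intro}\\\hline
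\textbf{Smoothness} & Continuously differentiable near $\theta^\star$
& Differentiable at $\theta^\star$\\\hline
\end{tabular}
\caption{Ingredients of the two proofs. Both also turn the block condition into a
bound on eigenvalues.}\label{tab}
\end{table}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation and hypotheses, and
Section~\ref{sec:identity} derives \eqref{eq:intro}. The theorems are stated in
Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}.
Appendix~\ref{app:model} concerns coordinates, and Appendix~\ref{app:proofs}
contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Least squares}

For $M\succ0$ write $\norm{v}_M^2=v^\top Mv$. A norm without a subscript is
Euclidean. We use two textbook facts: the norm of a self-adjoint operator is the
largest modulus of its eigenvalues, and $0\prec X\preceq Y$ implies
$Y^{-1}\preceq X^{-1}$.

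\begin{proposition}[Pythagoras]\label{prop:pyth}
Let $M\succ0$, let $A$ have full column rank, and put
$z_0=(A^\top MA)^{-1}A^\top Mb$. Then, for every $z$,
\[
\norm{b-Az}_M^2=\norm{b}_M^2-b^\top MA(A^\top MA)^{-1}A^\top Mb+\norm{A(z-z_0)}_M^2 .
\]
\end{proposition}
Indeed, both sides expand to $b^\top Mb-2z^\top A^\top Mb+z^\top A^\top MAz$.

\subsection{The GMM and DGMM estimators}

In Model~\ref{model}, set $f(\theta)=\EX\,g(\theta;y)$ and
$S=\EX[g(\theta^\star;y)g(\theta^\star;y)^\top]$. Superscripts $(k)$ and $(k,k')$
denote blocks. We assume the following.
\begin{enumerate}
\item[(A1)] $\Theta$ is compact and $\theta^\star$ is an interior point.
\item[(A2)] $f$ is continuous on $\Theta$ and differentiable at $\theta^\star$, with
Jacobian $G$.
\item[(A3)] $f(\theta)=0$ only for $\theta=\theta^\star$, and $\rank G=p$.
\item[(A4)] $\EX\norm{g(\theta^\star;y)}^2<\infty$, and $\Tr S^{(k,k)}>0$ for every $k$.
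\end{enumerate}
All four are contained in conditions (a)--(i) of the proof of
\cite[Theorem~4.1]{zmxs}. As there, identification is a hypothesis. For a mixture
it requires a parameterization free of redundancies such as relabeling.

For a $q\times q$ matrix $X$ whose diagonal blocks have positive trace, define
\[
w_k(X)=\frac{\Tr X^{(k,k)}}{\sum_{k'}\norm{X^{(k,k')}}_F^2},\qquad
\mathsf W(X)=\diag\big(w_1(X)I_{q_1},\dots,w_L(X)I_{q_L}\big).
\]
The DGMM weights are $w_k=w_k(S)$ and $W=\mathsf W(S)$. They minimize
$\norm{WS-I}_F^2$ among weightings with one scalar per block. Put
\[
\bar g(\theta)=\frac1N\sum_{n}g(\theta;y_n),\qquad
\widehat S(\theta)=\frac1N\sum_n g(\theta;y_n)g(\theta;y_n)^\top .
\]
From any starting point $\htheta^{[0]}\in\Theta$, the procedure of \cite{zmxs}
computes
\begin{equation}\label{eq:iteration}
\widehat W^{[t]}=\mathsf W\big(\widehat S(\htheta^{[t-1]})\big),\qquad
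\htheta^{[t]}\in\argmin_{\theta\in\Theta}\norm{\bar g(\theta)}^2_{\widehat W^{[t]}} .
\end{equation}
It stops at a finite step $\tau\ge1$, which may depend on the data. We write
$\htheta=\htheta^{[\tau]}$ and $\widehat W=\widehat W^{[\tau]}$. All choices are
taken to be measurable. If a weight is undefined, set it to $1$; we will see that
the probability of this tends to zero.

Finally, define
\begin{equation}\label{eq:V}
V_W=(G^\top WG)^{-1}G^\top WSWG\,(G^\top WG)^{-1},
\qquad V_\star=(G^\top S^{-1}G)^{-1},
\end{equation}
the second when $S\succ0$. These are the matrices $\VD$ and $\VG$ of \cite{zmxs}.

\section{Proposed least-squares identity}\label{sec:identity}

We compare the inverses of the matrices in \eqref{eq:V}. Suppose $S\succ0$ and fix
$c\in\R^p$. Apply Proposition~\ref{prop:pyth} with $M=S^{-1}$, $b=Gc$, and the
injective matrix $A=SWG$. Since $A^\top Mb=G^\top WGc$ and
$A^\top MA=G^\top WSWG$, it gives
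\begin{equation}\label{eq:key}
c^\top\big(V_\star^{-1}-V_W^{-1}\big)c=\min_{z\in\R^p}\norm{Gc-SWGz}_{S^{-1}}^2 .
\end{equation}
This holds for any $W\succ0$ and any injective $G$, whatever the moment function.
It joins two familiar ideas.
\begin{enumerate}
\item \textbf{Lost information is a residual.} Projection underlies the matrix
Cauchy inequality \cite{mo} and the theory of optimal estimating functions
\cite{heyde}. There it serves to show that the loss is nonnegative.
\item \textbf{A trial point bounds a minimum.} The weights are designed to make
$SW$ close to $I$, so the natural trial point is $z=c$, with residual $(I-SW)Gc$.
For $p=1$ this is the classical device of bounding steepest descent with exact line
search by a step of fixed length. It is also close to Gustafson's description of
the Kantorovich angle of an operator $T$ through
$\min_\epsilon\norm{\epsilon T-I}_{\op}$; see \cite{gustafson}.
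\end{enumerate}
Our argument and the earlier one both rest on the bound $(1-\lambda)^2\le\eta^2$ for
the eigenvalues $\lambda$ of $SW$. Here it is used as it stands, so the projection
that proves the lower bound proves the upper bound too. No auxiliary matrix
inequality has to be found.

\section{Statistical properties}\label{sec:results}

\begin{theorem}[Limit law; {\cite[Theorem~4.1]{zmxs}}]\label{thm:limit}
Assume \textup{(A1)--(A4)}.
\begin{enumerate}
\item (Consistency) $\htheta-\theta^\star=O_p(N^{-1/2})$. In particular,
$\htheta\xrightarrow{p}\theta^\star$.
\item (Weights) If $\tau\ge2$, or if $\htheta^{[0]}\xrightarrow{p}\theta^\star$, then
$\widehat W\xrightarrow{p}W$.
\item (Normality and covariance) Whenever $\widehat W\xrightarrow{p}W$, we have
$\sqrt N(\htheta-\theta^\star)\xrightarrow{d}\mathcal N(0,\VD)$, where
\[
\VD=H^{-1}\Big[\sum_{k,k'}w_kw_{k'}{G^{(k)}}^\top S^{(k,k')}G^{(k')}\Big]H^{-1},
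\qquad H=\sum_k w_k{G^{(k)}}^\top G^{(k)} .
\]
\end{enumerate}
\end{theorem}
\sketch{The estimator fits the sample moments at least as well as $\theta^\star$
does, which gives the rate. It also fits them at least as well as the solution of
the linearized problem does, and Pythagoras forces the two to be close.}

\begin{remark}
The convergence $\widehat W\xrightarrow{p}W$ is condition (f) in \cite{zmxs}, so
part~3 adds no hypothesis. Part~2 shows that it is automatic from the second step
on. After a single step from a fixed point $\theta_0$, the weights converge instead
to $\mathsf W(S+f(\theta_0)f(\theta_0)^\top)$, by \eqref{eq:Shat} below.
\end{remark}

\begin{theorem}[Near-efficiency; {\cite[Theorem~4.2]{zmxs}}]\label{thm:eff}
Assume \textup{(A1)--(A4)}. Let $0\le\eta<1$ satisfy
\begin{equation}\label{eq:cond}
\norm{w_kS^{(k,k)}-I_{q_k}}_{\op}
+\sum_{k'\ne k}\sqrt{w_kw_{k'}}\,\norm{S^{(k,k')}}_{\op}\le\eta
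\qquad(k=1,\dots,L).
\end{equation}
Then $S\succ0$ and
\[
\VG\preceq\VD\preceq\Big(1+\frac{\eta^2}{1-\eta^2}\Big)\VG .
\]
\end{theorem}
\sketch{By \eqref{eq:cond}, $I-SW$ has norm at most $\eta$ with respect to
$\norm{\cdot}_{S^{-1}}$. Take $z=c$ in \eqref{eq:key} and invert.}

This completes the statement of the result of \cite{zmxs}. The same trial point also
connects efficiency with the criterion that defines the weights.

\begin{corollary}[Total loss of efficiency]\label{cor:trace}
For any $S\succ0$, $W\succ0$, and injective $G$,
\[
0\le\Tr\big(I_p-V_\star V_W^{-1}\big)\le\norm{WS-I}_F^2 .
\]
\end{corollary}
\sketch{Take $z=c$ in \eqref{eq:key} and sum over a suitable basis.}

The eigenvalues of $V_\star V_W^{-1}$ are the relative efficiencies in $p$ principal
directions. Thus the DGMM weights minimize an upper bound on the sum of the $p$
losses. The bound is informative only when its right side is less than $p$.

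\section{Exact examples}\label{sec:examples}

Both examples are location models $y=\theta+Z$ with $L=2$ and $\theta^\star=0$.

\paragraph{The block condition can hold in every dimension.}
Let $Z\sim\mathcal N(0,I_d)$. Its odd moments vanish, and $Z^\top AZ$ has variance
$2\norm{A}_F^2$ for symmetric $A$. In symmetric coordinates this gives
$S=\diag(I_{q_1},2I_{q_2})$ and $(w_1,w_2)=(1,\frac12)$, so \eqref{eq:cond} holds
with $\eta=0$. By continuity in $S$, it holds with small $\eta$ for Gaussian
mixtures with identity covariances and sufficiently small centers.

\paragraph{The bound is sharp to leading order.}
Let $d=1$ and $0<r<1$, and choose $u,v>0$ with $u-v=r$ and $uv=2-r^2$. Let $Z$ equal
$u$ with probability $1/(u(u+v))$, $-v$ with probability $1/(v(u+v))$, and $0$
otherwise. Its first four moments are $0,1,r,2$. Hence
\[
G=\begin{pmatrix}1\\0\end{pmatrix},\qquad
S=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad
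w_1=w_2=\frac1{1+r^2},\qquad \eta=\frac{r+r^2}{1+r^2}.
\]
Here $\VD=1$ and $\VG=1-r^2$. Theorem~\ref{thm:eff} bounds the loss
$1-\VG/\VD=r^2$ by $\eta^2$, and $\eta^2/r^2\to1$ as $r\to0$.

\section{Conclusion}

The statistical guarantees for DGMM follow from three comparisons of a minimizer
with a trial point. The true parameter gives consistency, the linearized solution
gives normality, and the point $z=c$ gives near-efficiency. The last comparison
explains why the loss is quadratic in $\eta$: it is a squared distance, and the
error in the weights bounds that distance. It also involves $I-SW$ only on the
$p$-dimensional range of $G$, which may help in models where \eqref{eq:cond} fails.

\appendix

\section{Supporting proofs for the choice of coordinates}\label{app:model}

The proofs in Appendix~\ref{app:proofs} are valid in both coordinate systems and do
not use this appendix. Its purpose is to explain why we allow both.

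\begin{proposition}\label{prop:coords}
In full coordinates with $d,L\ge2$, the matrix $S$ is singular and \eqref{eq:cond}
fails for every $\eta<1$. Passing to symmetric coordinates leaves the weights, the
objectives in \eqref{eq:iteration}, and $\VD$ unchanged.
\end{proposition}
\begin{proof}
Each block of $g$ is a symmetric tensor. Thus $S^{(2,2)}$ annihilates
$e_1\otimes e_2-e_2\otimes e_1$, so $S$ is singular and
$\norm{w_2S^{(2,2)}-I}_{\op}\ge1$. Next, $g^{(k)}=U_k\tilde g^{(k)}$, where a tilde
marks symmetric coordinates and $U_k^\top U_k=I$. Hence $G^{(k)}=U_k\tilde G^{(k)}$
and $S^{(k,k')}=U_k\tilde S^{(k,k')}U_{k'}^\top$, and likewise for $\widehat S$. The
factors $U_k$ cancel in all the norms, traces, and products concerned.
\end{proof}

\section{Supporting proofs for statistical properties}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Translate so that $\theta^\star=0$, and put $\xi=\bar g(0)$. The central limit
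theorem gives $\sqrt N\xi\xrightarrow{d}\mathcal N(0,S)$. Since
$g(\theta;y)=f(\theta)+g(0;y)$, we have $\bar g=f+\xi$ and
\begin{equation}\label{eq:Shat}
\widehat S=\widehat S(0)+f\xi^\top+\xi f^\top+ff^\top=S+ff^\top+o_p(1)
\end{equation}
by the law of large numbers. The error is uniform on $\Theta$ because $f$ is
bounded. The matrices $S+f(\theta)f(\theta)^\top$ form a compact set, near which
each $w_k(\cdot)$ is continuous and positive by (A4). So there are constants
$0<\alpha\le\beta$ such that, with probability tending to one,
$\alpha I\preceq\widehat W^{[t]}\preceq\beta I$ for all $t$.

\emph{Comparison with the true parameter.}
The ratio $\norm{f(\theta)}/\norm{\theta}$ is bounded away from zero: near $0$
because $G$ is injective, and elsewhere by compactness and (A3). Thus
$\norm\theta\le C\norm{f(\theta)}$ on $\Theta$. Minimality in \eqref{eq:iteration}
gives $\norm{f(\htheta^{[t]})+\xi}_{\widehat W^{[t]}}\le\norm{\xi}_{\widehat W^{[t]}}$,
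so $\norm{f(\htheta^{[t]})}_{\widehat W^{[t]}}\le2\norm{\xi}_{\widehat W^{[t]}}$.
With probability tending to one, therefore,
\[
\sup_{t\ge1}\norm{\htheta^{[t]}}\le2C\sqrt{\beta/\alpha}\,\norm\xi .
\]
This proves part~1. Under either hypothesis of part~2 it also gives
$\htheta^{[\tau-1]}\xrightarrow{p}0$, and then \eqref{eq:Shat} yields
$\widehat W\xrightarrow{p}W$.

\emph{Comparison with the linearized solution.}
Assume $\widehat W\xrightarrow{p}W$. Let
$\tilde\theta=-(G^\top WG)^{-1}G^\top W\xi$, which lies in $\Theta$ with probability
tending to one by (A1). Both $\htheta$ and $\tilde\theta$ are $O_p(N^{-1/2})$. At
either point, (A2) gives $f(\theta)=G\theta+o_p(N^{-1/2})$, and hence
\[
\norm{\bar g(\theta)}_{\widehat W}^2=\norm{G\theta+\xi}_W^2+o_p(1/N).
\]
By Proposition~\ref{prop:pyth} with $(M,A,b)=(W,G,-\xi)$, and then the minimality of
$\htheta$,
\[
\norm{G(\htheta-\tilde\theta)}_W^2
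=\norm{G\htheta+\xi}_W^2-\norm{G\tilde\theta+\xi}_W^2\le o_p(1/N).
\]
As $G$ is injective,
$\sqrt N\,\htheta=\sqrt N\,\tilde\theta+o_p(1)\xrightarrow{d}\mathcal N(0,V_W)$. The
formula in part~3 is \eqref{eq:V} written in blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We start with Gershgorin's argument in block form (cf.\ \cite{fv}). Let
$E=W^{1/2}SW^{1/2}-I$. If $Ex=\lambda x$ with $x\ne0$, and $x^{(k)}$ is a block of
largest norm, then \eqref{eq:cond} gives
\[
|\lambda|\,\norm{x^{(k)}}\le\sum_{k'}\norm{E^{(k,k')}}_{\op}\norm{x^{(k')}}
\le\eta\norm{x^{(k)}} .
\]
So $|\lambda|\le\eta<1$, and $S\succ0$. The matrix $I-SW$ is similar to $-E$. It is
self-adjoint for the inner product $u^\top S^{-1}v$, because $S^{-1}-W$ is
symmetric. Its norm for this inner product is therefore at most $\eta$.

Now \eqref{eq:key}, with the trial point $z=c$, gives
\[
0\le c^\top\big(V_\star^{-1}-V_W^{-1}\big)c\le\norm{(I-SW)Gc}_{S^{-1}}^2
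\le\eta^2\norm{Gc}_{S^{-1}}^2=\eta^2\,c^\top V_\star^{-1}c .
\]
Thus $(1-\eta^2)V_\star^{-1}\preceq V_W^{-1}\preceq V_\star^{-1}$. Inverting gives
$V_\star\preceq V_W\preceq(1-\eta^2)^{-1}V_\star$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Let $c_1,\dots,c_p$ be the columns of $V_\star^{1/2}$. The vectors $u_i=Gc_i$ are
orthonormal for $u^\top S^{-1}v$. Extend them to an orthonormal basis
$u_1,\dots,u_q$. The matrix $B=I-SW$ is self-adjoint for this inner product, so
\eqref{eq:key} gives
\[
0\le\Tr\big(I_p-V_\star V_W^{-1}\big)
=\sum_{i\le p}c_i^\top\big(V_\star^{-1}-V_W^{-1}\big)c_i
\le\sum_{i\le q}\norm{Bu_i}_{S^{-1}}^2=\Tr B^2 .
\]
Finally, $\Tr B^2=\sum_{i,j}B_{ij}B_{ji}\le\norm{B}_F^2=\norm{WS-I}_F^2$.
\end{proof}

\end{document}
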